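# Dominating Deterministic Pushdown Automata in Repeated Matching Pennies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time strategy that dominates every deterministic pushdown automaton in repeated Matching Pennies. The strategy knows neither the automaton nor its size, and cannot reset it. Against an automaton of size $n$ it loses at most an $\alpha$ fraction of the first $T$ rounds once $T\ge n^c(1/\alpha)^{c\log\log(n/\alpha)}$, where $c$ is a constant. This is polynomial in $n$ for every fixed $\alpha$. A bound of the same form holds for playing best replies in any fixed stage game, even if an $\alpha/(c\log^3(n/\alpha))$ fraction of the rounds contain adversarial faults. We also determine the stage games in which some pure strategy dominates these automata.

## 1 Introduction

In Matching Pennies two players each show a coin, and Player I wins if the coins agree. Suppose the game is repeated forever and Player II follows a fixed program that Player I has never seen. Player I could win every round if he could predict the program. But the program reads his moves, so each wrong guess changes the sequence he is trying to predict, and he cannot start over. Which programs can an efficient player learn to beat?

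With enough time he can try all programs in a given class. Gilboa and Samet [GS89] and Ben-Porath [BP93] studied how a much stronger player exploits a finite automaton. Fortnow and Whang [FW94] asked for efficiency in two senses at once: little computation in each round, and few rounds before the payoff is near its limit. They achieved both for Matching Pennies against finite automata, using the homing sequences of Rivest and Schapire [RS93].

Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [FKM+95] gave efficient strategies against other opponents. These opponents consult the recent history or simple statistics of it, or are finite automata with random actions and small cover time. Blum and Dutz [BD24] treat several behaviorally biased opponents. Their method for a general family takes time proportional to the number of its members.

In this paper we give Player II a stack. A deterministic pushdown automaton is a recursive program with finitely many variables of finite range. It has infinitely many configurations and can remember an unbounded part of the play exactly. A majority vote over all automata of size $n$ makes few mistakes [BF72], but takes exponential time. Slowed down to polynomial time, it takes exponentially many rounds.

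Learning the automaton is not an available alternative. Polynomial-time algorithms are known for subclasses, such as simple deterministic languages [Ish90] and deterministic one-counter automata [MPS25], and they use a teacher and queries that start from the initial configuration. We know of no such algorithm for the whole class. The stack also makes experiments dangerous. Each wrong guess may push symbols that have to be guessed later, and wrong guesses about those may push still more.

We show that Player I can win anyway. One deterministic polynomial-time strategy plays a best reply in all but an $\alpha$ fraction of the rounds, after a number of rounds that is polynomial in the size of the automaton for each fixed $\alpha$ (Theorem 3.1). The result holds in every fixed stage game and tolerates a small rate of adversarial faults. In Matching Pennies this strategy dominates all deterministic pushdown automata (Theorem 3.2).

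The bound falls short of polynomial convergence in the exact sense of [FW94], because the exponent of $1/\alpha$ contains a factor $\log\log(n/\alpha)$. For real-time automata with a fixed number of counters that factor disappears (Theorem 3.4).

Fortnow and Whang also showed that in *every* game finite automata can be dominated after a grace period. This does not extend to stacks. If Player II can change the best payoff available to Player I, and Player I has at least two actions, then one counter suffices to rule out eventual domination by any pure strategy (Theorem 3.3).

Our strategy builds no model of the automaton. It treats the play since each earlier mistake as a context and takes a weighted vote among these contexts. The update is Blum's specialist version [Blu97] of Littlestone's Winnow [Lit88]; see also [FSSW97]. Prediction from contexts is likewise an old idea [FMG92]. The usual guarantees compare a learner with other predictors on the sequence that actually occurred. They do not say that this sequence is predictable, and here it depends on the learner's own mistakes.

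Our contribution is a pair of counting arguments that closes this gap. The first shows that, against any opponent, a short list of deterministic strategies can explain very few long runs of our mistakes. The second shows that, against a pushdown automaton, some short list explains many of them. The two counts are compatible only if mistakes are rare.

## 2 Definitions and Preliminaries

All logarithms are to base two. See [HU79] for background on automata.

### 2.1 Games and domination

A stage game has finite action sets $S_{\rm I}$ and $S_{\rm II}$ and a payoff function $u_{\rm I}$ for Player I. Player II's payoffs will not matter. Let $r=|S_{\rm II}|$, and fix for each $o\in S_{\rm II}$ a best reply $\beta(o)\in S_{\rm I}$.

We call the game *flat* if $u_{\rm I}(\beta(o),o)$ is the same for all $o$. Matching Pennies and Rock-Paper-Scissors are flat. Prisoner's Dilemma is not. For two actions per player, this is the distinction drawn in [FW94].

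A *strategy* maps finite histories of both players' actions to actions. All strategies in this paper are pure. A strategy is *polynomial-time* if its action in round $t$ is computed in time polynomial in $t$. The *limit of the means* payoff is the lim inf of the average payoffs. The *discounted* payoff gives round $t$ the weight $(1-\delta)\delta^{t-1}$.

We use the following notions from [FW94]. A strategy $\sigma$ is *$\epsilon$-optimal* against an opponent if no other strategy earns over $\epsilon$ more. For discounted payoffs the comparison with each other strategy is made as $\delta\to1$. It is *eventually $\epsilon$-optimal* if, for some $t$, this holds among the strategies that produce the same first $t$ rounds as $\sigma$.

A strategy is *dominant* against a class if it is $0$-optimal against every member. It is *eventually $\epsilon$-dominant* if it is eventually $\epsilon$-optimal against every member. We always compare with all strategies, computable or not.

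### 2.2 Bounding the number of rounds

A dominant strategy *converges in $t(x)$ rounds* if the following holds against every opponent of size $n$ and for every $\alpha>0$. The average payoff is within $\alpha$ of the optimum from round $t(n/\alpha)$ on. For discounted payoffs, the payoff is within $\alpha$ of the optimum whenever $\delta\ge2^{-1/t(n/\alpha)}$.

### 2.3 Pushdown and counter strategies

A *pushdown automaton* has a finite set $Q$ of states and a finite stack alphabet $\Gamma$. Its *size* is $|Q||\Gamma|$. A *head* is a pair consisting of a state and a top symbol. A *move* enters a new state and replaces the top symbol by at most two symbols. There are two kinds of heads:

- A *silent* head prescribes one move.
- A *playing* head prescribes an action of Player II, and one move for each action of Player I.

Thus all our automata are deterministic. The automaton starts with one symbol on its stack. Before the first round, and at the end of each round, it makes silent moves until it reaches a playing head. We require that it always reaches one and never empties its stack. Longer pushes can be simulated with silent moves.

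A *real-time $\nu$-counter automaton* has finitely many states and $\nu$ nonnegative counters. In each round it chooses an action from its state and the set of counters that are zero. From these and Player I's action, it then chooses a new state and changes each counter by at most one. Its size is its number of states.

### 2.4 Faults

In a *faulty* round an adversary replaces the action and move of the playing head by any action and any move. The silent moves then proceed as usual, subject to the requirement above. For a counter automaton the adversary may choose any action and any next configuration.

Player I is not told which rounds are faulty. Faults can model a misread action or an occasional random transition.

## 3 Main Results

Our main theorem concerns a single strategy $\sigma$, which depends only on the stage game. In particular it is given neither $n$ nor $\alpha$.

**Theorem 3.1** *For every stage game there are a polynomial-time strategy $\sigma$ and a constant $c$ with the following property. Let $n\ge2$, $0<\alpha\le1/2$ and*
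$$T\ \ge\ n^c\,(1/\alpha)^{c\log\log(n/\alpha)}.$$
*Suppose Player II uses a deterministic pushdown automaton of size at most $n$, and at most $\alpha T/(c\log^3(n/\alpha))$ of the first $T$ rounds are faulty. Then $\sigma$ plays a best reply to Player II's action in all but at most $\alpha T$ of these rounds.*

For fixed $\alpha$ the threshold is $n^{c+o(1)}$. It stays polynomial in $n$ for $\alpha$ as small as $n^{-1/\log\log n}$. Our value of $c$ is large, and we have not tried to reduce it.

Without faults, then, Player I secures $\min_o\max_a u_{\rm I}(a,o)$ in the limit, as if he could see Player II's action before choosing his own. In a flat game he can do no better.

**Theorem 3.2** *In every flat game, and in particular in Matching Pennies, $\sigma$ is dominant against deterministic pushdown automata without faults. It converges in $x^{O(\log\log x)}$ rounds. Both statements hold for the limit of the means and for discounted payoffs.*

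We cannot allow a second stack. With two stacks and silent moves, Player II could simulate any given recursive strategy and win every round of Matching Pennies. Nor can we enlarge the class of games, except trivially.

**Theorem 3.3** *Suppose the game is not flat and Player I has at least two actions. Then for some $\epsilon>0$ no strategy, computable or not, is eventually $\epsilon$-dominant against real-time one-counter automata under the limit of the means payoff.*

So when Player I has a choice of actions, pushdown automata can be dominated under this payoff if and only if the game is flat.

Against counter automata the same strategy $\sigma$ has a fully polynomial bound and tolerates more faults.

**Theorem 3.4** *For every stage game and every $\nu\ge0$ there is a constant $c$ with the following property. Let $n\ge2$, $0<\alpha\le1/2$ and $T\ge(n/\alpha)^c$. Suppose Player II uses a real-time $\nu$-counter automaton of size at most $n$, and at most $\alpha T/(c\log(n/\alpha))$ of the first $T$ rounds are faulty. Then $\sigma$ plays a best reply in all but at most $\alpha T$ of these rounds.*

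The case $\nu=0$ without faults recovers the domination and polynomial convergence of [FW94, Theorem 3.4]. The strategy given there also loses only finitely often, which we do not claim for $\sigma$.

## 4 Proofs of Main Theorems

In each round Player I forms a prediction $p\in S_{\rm II}$ and plays $\beta(p)$. If Player II plays $o$, the *letter* of the round is $(p,o)$. The letter is *correct* if $p=o$ and a *mistake* otherwise. A *record* is a string of letters. It suffices to bound the number of mistakes.

The strategy $\sigma$ appears in Figure 1. By round $t$ it has changed $O(t^2)$ weights, each a rational number with $O(t)$ bits. It therefore runs in polynomial time.

> **START:** Give weight $w(u,o)=1$ to every record $u$ and action $o\in S_{\rm II}$. Store only the weights that change.
>
> **PREDICT:** For each earlier mistake, the record of all rounds played since that mistake is *active*. (After a mistake in the last round, this record is empty.) Let $p$ be the first action that maximizes $\sum_{u\text{ active}}w(u,p)$. Play $\beta(p)$ and observe $o$.
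>
> **UPDATE:** If $p\ne o$, then for every active $u$ multiply $w(u,o)$ by $3/2$ and $w(u,p)$ by $1/2$. Go to PREDICT.

*Figure 1: The strategy $\sigma$.*

**Proof of Theorem 3.1:** Fix the first $T$ rounds of play, and suppose they contain $N\ge1$ mistakes. Put
$$R=\log(rN^2).$$
Let $g(u)$ be the number of mistakes made while $u$ is active. Let $g(u,o)$ be the number of these in which Player II played $o$.

The first two lemmas hold against any opponent. The first is the usual specialist bound. It says that the mistakes made in one context cannot lean heavily toward one outcome.

**Lemma 4.1** *For every record $u$ and action $o$, we have $g(u,o)\le\frac23g(u)+R$.*

**Proof:** At most $N^2$ records are ever active at a mistake, so their weights start with total at most $rN^2$. An update with prediction $p'$ and outcome $o'$ changes this total by
$$\tfrac12\sum_{u\text{ active}}\bigl(w(u,o')-w(u,p')\bigr)\le0 .$$
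Hence no weight ever exceeds $rN^2$. The weight $w(u,o)$ is raised $g(u,o)$ times and halved at most $g(u)-g(u,o)$ times. Since $\log(3/2)\ge1/2$,
$$\tfrac12g(u,o)-\bigl(g(u)-g(u,o)\bigr)\le R,$$
and the lemma follows. □

A *rule* is any function from records to $S_{\rm II}$. A record is *consistent* with a rule $\phi$ if each of its letters $(p,o)$ has $o=\phi(u)$, where $u$ is the part of the record before that letter.

Fix integers $L\ge4$ and $k\ge1$. A *segment* is a record of at most $L$ letters whose last letter is its only mistake. A family $\mathcal F$ of rules *explains* a mistake if the rounds after it, up to round $T$, begin with $k$ segments whose concatenation is consistent with some member of $\mathcal F$.

**Lemma 4.2** *Let $|\mathcal F|\le M$, $m\ge1$ and $k\ge5\log M+4m\log L$. Then the number of mistakes that $\mathcal F$ explains is at most*
$$2^{-m}N+4RLM^2(16r)^k .$$

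A direct count of the possible records would give a factor $L^k$, which is too large. We avoid it by putting a price on each place where a mistake can occur. Few places are cheap, and mistakes at expensive places tend to eliminate most of the rules.

**Proof:** We may assume $\mathcal F$ is nonempty. Let $\mathcal F(u)$ be the set of members consistent with the record $u$.

A *node* is a concatenation $v$ of zero or more segments with $\mathcal F(v)\neq\emptyset$. A *position* at $v$ is a string $x$ of fewer than $L$ correct letters with $\mathcal F(vx)\ne\emptyset$. The nodes form a tree. The children of $v$ are the nodes $vx(p,o)$, where $x$ is a position at $v$ and $p\ne o$.

*Prices.* Fix a node $v$ and a position $x$ at $v$. Let $o^*$ be an action chosen after $vx$ by the largest number of members of $\mathcal F(vx)$. Let $e(x)$ be the number of members of $\mathcal F(vx)$ that choose some other action. Let $\rho(x)$ be the point of $[1/L,1/2]$ nearest to $e(x)/|\mathcal F(v)|$. The *price* of $x$ is
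$$b(x)=\log(1/\rho(x))\in[1,\log L].$$
The root has cost $0$, and $\operatorname{cost}(vx(p,o))=\operatorname{cost}(v)+b(x)$. A node is *open* if its cost is less than $k$.

An action other than $o^*$ is chosen by at most $e(x)$ members, and by at most half of $\mathcal F(vx)$. Therefore
$$|\mathcal F(vx(p,o))|\le2^{-b(x)}\,|\mathcal F(v)|\qquad\text{if }o\ne o^*. \tag{1}$$

*There are few open nodes.* Fix $\phi\in\mathcal F(v)$. For each length less than $L$ there is exactly one position $x$ with $\phi\in\mathcal F(vx)$, and these positions extend one another.

At such a position every member of $\mathcal F(vx)$ disagrees with at least $e(x)$ others. So at least $e(x)^2$ ordered pairs of members disagree there. Two rules that disagree at $x$ are never both consistent with a longer position. Hence $\sum_x e(x)^2\le|\mathcal F(v)|^2$, where the sum runs over these $L$ positions, and
$$\sum_x\rho(x)^2\le\sum_x\left(\frac{e(x)^2}{|\mathcal F(v)|^2}+\frac1{L^2}\right)\le2 .$$

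Each of these positions gives fewer than $r$ children consistent with $\phi$. Since $b(x)\ge1$, we have $(16r)^{-b(x)}\le\rho(x)^2/(4r)$. Thus the sum of $(16r)^{-\operatorname{cost}}$ over the children of $v$ consistent with $\phi$ is at most half its value at $v$. Its sum over all nodes consistent with $\phi$ is then at most $2$.

It follows that at most $2(16r)^k$ open nodes are consistent with $\phi$. Summing over $\phi$ gives
$$\#\{(v,x):v\text{ open},\ x\text{ a position at }v\}\le2LM(16r)^k. \tag{2}$$

*Few runs get past the open nodes.* Let $f(u)$ be the number of mistakes that are immediately followed by the record $u$ within the first $T$ rounds. At the root $f=N$. By the definition of active records,
$$g(vx,o)=\sum_{p\ne o}f(vx(p,o)).$$
An occurrence of $v$ has at most one next mistake, so
$$\sum_x g(vx)\le f(v). \tag{3}$$

Put $\theta=1/(4\log L)$ and define
$$\Psi(v)=\left(2^{\operatorname{cost}(v)}\,|\mathcal F(v)|^5\right)^{\theta}.$$
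Fix a position $x$ at $v$, and let $y=2^{\theta b(x)}\in[1,2^{1/4}]$. A child $v'=vx(p,o)$ has $\Psi(v')\le y\Psi(v)$ if $o=o^*$. By (1), it has $\Psi(v')\le y^{-4}\Psi(v)$ otherwise. Summing over the children at this position and using Lemma 4.1,
$$
\begin{aligned}
\sum_{v'}f(v')\Psi(v')&\le\Psi(v)\Bigl[y\,g(vx,o^*)+y^{-4}\bigl(g(vx)-g(vx,o^*)\bigr)\Bigr]\\
&\le\Psi(v)\Bigl[\bigl(\tfrac23y+\tfrac13y^{-4}\bigr)g(vx)+2R\Bigr]\\
&\le\Psi(v)\bigl[g(vx)+2R\bigr].
\end{aligned}\tag{4}
$$
For the last step, the function $\frac23y+\frac13y^{-4}$ is convex, equals $1$ at $y=1$, and is less than $1$ at $y=2^{1/4}$.

Let the *frontier* be the set of nodes that are not open but have an open parent. A frontier node has $\Psi\ge2^{\theta k}$. An open node has $\Psi\le2^{\theta k}M$, because $5\theta\le1$.

Sum (4) over all open $v$ and all positions at $v$, and apply (2) and (3). The terms $f(v)\Psi(v)$ for open nodes other than the root cancel, leaving
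$$2^{\theta k}\sum_{v\text{ in the frontier}}f(v)\ \le\ NM^{5\theta}+2R\cdot2^{\theta k}M\cdot2LM(16r)^k .$$
By the hypothesis on $k$, we have $M^{5\theta}2^{-\theta k}\le2^{-m}$. Finally, $k$ segments cost at least $k$, so every explained mistake is followed by a frontier node. □ (Lemma 4.2)

The next lemma is the only place where we use the stack.

**Lemma 4.3** *Suppose Player II uses a pushdown automaton of size at most $n$, and $E$ of the first $T$ rounds are faulty. Then some family of at most $(nL)^7$ rules explains at least*
$$\frac{N-k}{k+1}-(k+1)\left(E+\frac TL\right)$$
*mistakes.*

**Proof:** Cut the play after every round that is a mistake, is faulty, or has a number divisible by $L$. Discard the rounds after the last cut. This gives *stretches* $1,\dots,N'$ with $N'\ge N$, each of at most $L$ rounds. Stretch $0$ consists of the silent moves before the first round.

Let $c_i$ be the configuration at the end of stretch $i$. Let $d_i$ be the least stack height in that stretch, counting its first and last configurations. Thus $d_0=1$. Number the stack cells from the bottom. Stretch $i$ neither reads nor changes any cell below $d_i$. The *chunk* of stretch $i$ consists of the state of $c_i$ and the contents of its cells from $d_i$ upward.

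*Chunks are short.* A sequence of silent moves ending at a playing head raises the stack by less than $n$. Suppose otherwise, and take the last configuration at each of the $n+1$ heights beginning with the initial one. Two of these have the same head. The moves between them are silent and never go below the height of the first. They would therefore repeat forever, a contradiction.

So a round, or any final part of a round, raises the stack by at most $n$. Hence a chunk has at most $nL+1$ cells.

*There are few chunks.* Choose a moment in stretch $i$ at which the height is $d_i$. We claim that the chunk is determined by three things:

1. the head at that moment;
2. the number of playing moves left in the stretch;
3. the last of these moves, if there is one.

Every round of the stretch but the last is correct and not faulty. In such a round Player I plays $\beta(o)$, where $o$ is the action prescribed by the head. So the head determines the move, as it also does for silent moves. No cell below $d_i$ is read, and the claim follows.

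There are at most $3n^2$ possible moves. Hence there are at most $n(L+1)\cdot3n^2\le6n^3L$ different chunks.

*The family.* For $i\ge1$, let $\pi(i)$ be the largest $j<i$ with $d_j\le d_i$. The *type* of $i$ consists of the state of $c_i$ and its cells from $d_{\pi(i)}$ upward.

Stretches $\pi(i)+1,\dots,i$ leave the cells below $d_i$ untouched. So the type of $i$ is the chunk of $i$ placed on a bottom part of the chunk of $\pi(i)$. That part has between $0$ and $nL$ cells. Since $L\ge4$, the number of types is at most
$$(6n^3L)^2(nL+1)\le72n^7L^3\le(nL)^7 .$$

Each type defines a rule. Start the automaton with that state and stack, feed it $\beta(p)$ for each letter $(p,o)$ of the record, and report its next action. If the simulation empties the stack or moves silently forever, report a fixed action. Let $\mathcal F$ be the family of these rules.

*Many types last for $k$ stretches.* Let $I(i)$ be the longest interval $[i,z]\subseteq[1,N']$ such that $d_i,\dots,d_z\ge d_{\pi(i)}$. Call $i$ *sheltered* if $|I(i)|>k$. Note that $I(1)=[1,N']$.

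We claim that $I(i)\setminus\{i\}$ is a disjoint union of at most two intervals of the same form. Write $I(i)=[i,z]$. Let $j$ be the first index after $i$ with $d_j<d_i$, or $N'+1$ if there is none. Then $j\le z+1$.

- If $j>i+1$, then $\pi(i+1)=i$ and $I(i+1)=[i+1,j-1]$.
- If $j\le z$, then $d_{\pi(i)}\le d_j$, while every index $l$ strictly between $\pi(i)$ and $j$ has $d_l\ge d_i>d_j$. So $\pi(j)=\pi(i)$ and $I(j)=[j,z]$.

This proves the claim. By induction, an interval $I(i)$ with $s$ elements contains at least $(s-k)/(k+1)$ sheltered indices. The bound is trivial for $s\le k$, including for an empty interval. For $s>k$ the index $i$ is sheltered, and the two parts have sizes $s_1+s_2=s-1$. The count is then at least
$$1+\frac{s_1-k}{k+1}+\frac{s_2-k}{k+1}=\frac{s-k}{k+1}.$$
In particular at least $(N-k)/(k+1)$ indices are sheltered.

Call a stretch *clean* if its last round is a mistake and is not faulty. The record of a clean stretch is a segment, and the stretch contains no fault. At most $E+T/L$ of the stretches $1,\dots,N'$ are not clean. So for all but $(k+1)(E+T/L)$ of the sheltered indices $i$, the stretches $i,\dots,i+k$ are all clean.

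For such an $i$, the automaton runs through stretches $i+1,\dots,i+k$ without a fault and without going below height $d_{\pi(i)}$. Their record is therefore consistent with the rule given by the type of $i$. Thus $\mathcal F$ explains the mistake that ends stretch $i$. □ (Lemma 4.3)

We now compare the two counts. Let $\lambda=\log(n/\alpha)\ge2$. For a constant $K$ set
$$D=\lceil K\lambda^{3/2}\rceil,\qquad m=\lceil\log(4D)\rceil,\qquad L=\lceil8D^2/\alpha\rceil,$$
$$M=(nL)^7,\qquad k=\lceil5\log M+4m\log L\rceil .$$
Then $k=O(\lambda\log D+\log^2D)$ with an absolute implied constant. We may therefore fix $K$ so large that $k+1\le D$ for all $n$ and $\alpha$. With $K$ fixed, and using $\log^2\lambda=O(\lambda)$, we get
$$k=O\bigl(\log n+\log\lambda\cdot\log(1/\alpha)\bigr). \tag{5}$$

For large enough $c$, the hypothesis on faults gives $E\le\alpha T/(8D^2)$. Also $T/L\le\alpha T/(8D^2)$. Suppose that $N>\alpha T$. Lemmas 4.3 and 4.2 then give
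$$\frac ND-1-\frac N{4D}\ \le\ \frac N{4D}+4RLM^2(16r)^k .$$
Hence $N\le RX$, where $X=10DLM^2(16r)^k$. Since $R\le(r+3)\sqrt N$, we obtain
$$T<N/\alpha\le(r+3)^2X^2/\alpha=2^{O(k)},$$
where the implied constant depends only on $r$. By (5), this contradicts the lower bound on $T$ when $c$ is large enough. □ (Theorem 3.1)

**Proof of Theorem 3.2:** Let $v$ be the common value of $u_{\rm I}(\beta(o),o)$, and let $\Delta$ be the range of $u_{\rm I}$. No strategy earns more than $v$ in any round. The strategy $\sigma$ earns $v$ in every correct round and at least $v-\Delta$ in every other round.

Let $N(T)$ count the mistakes in the first $T$ rounds, and let $T_0$ be the threshold in Theorem 3.1. For $T\ge T_0$ the average payoff is at least $v-\Delta\alpha$.

For all $T$ we have $N(T)\le\alpha T+T_0$. Summation by parts shows that the discounted payoff falls short of $v$ by at most
$$\Delta(1-\delta)^2\sum_{T\ge1}\delta^{T-1}N(T)\le\Delta\bigl(\alpha+(1-\delta)T_0\bigr).$$
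This is at most $2\Delta\alpha$ when $\delta\ge2^{-\alpha/T_0}$.

Since $\alpha$ is arbitrary, $\sigma$ is dominant for both payoffs. Rescaling $\alpha$ by a constant gives the rate of convergence. □

**Proof of Theorem 3.3:** Choose actions $o^-$ and $o^+$ whose best replies earn $v^-<v^+$, and let $\gamma=v^+-v^-$.

The automaton $\tau_\infty$ plays in pairs of rounds, with a counter that starts at zero. In the first round of a pair it plays $o^-$. If Player I plays $\beta(o^-)$ in that round, it increments the counter and plays $o^+$ in the second round. Otherwise it decrements the counter, unless the counter is zero, and plays $o^-$ again.

The automaton $\tau_j$ behaves in the same way with one exception. If the counter is zero at the end of a pair numbered $j$ or higher, it plays $o^+$ forever. All of these are real-time one-counter automata.

Take any strategy of Player I and consider its play against $\tau_\infty$.

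Suppose the counter is zero at the end of infinitely many pairs. At each such time at most half of the pairs so far contained $o^+$. The payoff is therefore at most $v^-+\gamma/4$. But after any grace period Player I could switch to playing $\beta(o)$ against each action $o$, and earn $v^-+\gamma/2$.

Otherwise there is a $j$ such that the counter is positive at the end of every pair numbered $j$ or higher. The play against $\tau_j$ is then the same as against $\tau_\infty$, and earns at most $v^-+\gamma/2$. But after any grace period Player I could bring the counter of $\tau_j$ to zero, keep it there until the automaton switches, and earn $v^+$.

So no strategy is eventually $\epsilon$-dominant for $\epsilon<\gamma/4$. □

**Proof of Theorem 3.4:** Let $\lambda=\log(n/\alpha)$ and set
$$D=\lceil K\lambda\rceil,\qquad L=\lceil8D/\alpha\rceil,\qquad M=n(DL+1)^\nu,\qquad k=\lceil5\log M+8\log L\rceil .$$
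Choose the constant $K$, depending on $\nu$, so that $k\le D$.

In the absence of faults, the automaton's behavior over the next $DL$ rounds is determined by its state and by its counters capped at $DL$. These data define a family of at most $M$ rules.

The family explains every mistake except the last $k$ and those for which a fault, or a gap of more than $L$ rounds between consecutive mistakes, occurs by the $k$th following mistake. Each fault and each long gap affects at most $k$ mistakes. So with $E$ faults, at least $N-D-D(E+T/L)$ mistakes are explained.

For large $c$ we have $E\le\alpha T/(8D)$. If $N>\alpha T$, Lemma 4.2 with $m=2$ gives
$$\tfrac34N-D\le\tfrac14N+4RLM^2(16r)^k .$$
Here $k=O(\lambda)$ and $R\le(r+3)\sqrt N$. Hence $T<N/\alpha\le(n/\alpha)^{O(1)}$, a contradiction for large $c$. □

## 5 Open Questions

The factor $\log\log(n/\alpha)$ has a single source. Lemma 4.3 explains only about a $1/k$ fraction of the mistakes, so Lemma 4.2 must be applied with $m$ near $\log k$. The following questions remain open:

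- Can a polynomial-time strategy dominate pushdown automata in Matching Pennies and converge in a number of rounds polynomial in $n/\alpha$?
- Can such a strategy lose only polynomially many rounds in the whole infinite game?
- Can the tolerated rate of faults in Theorem 3.1 be raised to that of Theorem 3.4?
- What happens when Player II plays heads exactly on the histories in a given context-free language that need not be deterministic?
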